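\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Rre}{\mathcal{R}_{\rm re}}
\newcommand{\Rob}{\mathcal{R}_{\rm ob}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1. }}

\title{\Large\bf Minimax clustering in the dynamic stochastic block model\\ with many communities and reactive memberships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
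\maketitle

\begin{abstract}
We consider a dynamic stochastic block model with $n$ nodes and $K\to\infty$ communities of nearly equal size. At most $s=o(n)$ nodes change community per step, and the changes may be chosen in reaction to the graphs observed so far. Edges have probability at least $a$ inside communities and at most $b$ between them. If $a/b=K^{o(1)}$, we show that the minimax proportion of misclustered nodes, averaged over time, is
\[
\min\Big\{1,\ \frac{s\log K}{I}\Big\}+o(1),\qquad I=\frac{n^2}{2K}\,\KL\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big).
\]
An online procedure attains this value without knowing $s$, and no procedure does better even if it sees the future and the memberships do not react. If $a/b$ is at least of order $K$, reaction does matter. Clustering better than chance then has a sharp threshold, at which the expected number of within-community edges per snapshot equals $s$, whereas $0.8\,s$ such edges suffice for memberships fixed in advance. The results are information-theoretic, and the procedures do not run in polynomial time.

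\vspace{2mm}
{\bf AMS Subject Classification}: Primary: 62H30, 62C20. Secondary: 05C80.
\end{abstract}

\section{Introduction}

Social, biological and communication networks are often recorded as a sequence of snapshots, each too sparse to reveal the communities. Pooling the snapshots adds information, but old snapshots describe communities that have since changed. The basic question is how accurately the communities can be followed at a given speed of change.

We study this question in the Dynamic Stochastic Block Model (DSBM) of Pensky and Zhang \cite{PZ}. One observes adjacency matrices $\bA_1,\ldots,\bA_T$ on $n$ nodes. At time $t$, node $i$ belongs to a community $z_t(i)\in\{1,\ldots,K\}$, and edges are more likely inside communities than between them. No law is postulated for the memberships. It is only required that at most $s$ of them change in one step.

In \cite{PZ} the sequence $z_1,\ldots,z_T$ is fixed before any edge is drawn. We call such memberships {\it oblivious}. However, people join and leave groups because of the contacts they have had, as in the coevolving networks of \cite{Durrett,HN}, and members of a monitored network may regroup in order to escape detection. We therefore let $z_t$ depend in an arbitrary way on $\bA_1,\ldots,\bA_{t-1}$, and call such memberships {\it reactive}. The graphs are then no longer independent given the membership sequence.

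Our objective is to find the minimax clustering error, with its exact constant and at every signal strength, when the number of communities is large.

For a single graph, Zhang and Zhou \cite{ZZ} found the minimax error in the regime where it tends to zero, and Gao et al.\ \cite{GMZZ} attained it efficiently. For large $K$, the information-theoretic limits were located up to constant factors by Chen and Xu \cite{CX}, Banks et al.\ \cite{BMNN} and Chin et al.\ \cite{CMSW}. Adversaries who edit the edges of a static graph were studied in \cite{FK,MPW}.

Less is known in the dynamic case. Pensky and Zhang \cite{PZ} bounded the error of spectral clustering applied to a kernel average of the snapshots. Keriven and Vaiter \cite{KV} extended the analysis to sparser graphs. Lin and Lei \cite{LL} treated heterophilic networks with fixed $K$, and Wang, Xu and Yu \cite{WXY} treated autoregressive edges. For memberships that follow independent Markov chains, Ghasemian et al.\ \cite{Gh} derived the Kesten--Stigum threshold by the cavity method. The closest earlier result is due to Pensky \cite{Pen}. It gives, up to constants, the minimax risk of estimating the edge probabilities under oblivious memberships, and contains a term proportional to $s\log(Kne/s)$. None of these papers gives the exact minimax clustering error or allows the memberships to react to the graphs.

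This paper makes three contributions. First, when $a/b=K^{o(1)}$, we show that the minimax error is the ratio $s\log K/I$ of the entropy created in one step to the information in one snapshot, truncated at one (Theorems \ref{th:upper} and \ref{th:minimax}). This gives both the sharp threshold for beating chance and the exact condition for consistency. Second, we show that in this regime neither the statistician's access to future snapshots nor the network's ability to react changes the risk. Third, when $a/b$ is at least of order $K$, we find the sharp threshold for reactive memberships and prove that it is strictly higher than the threshold for oblivious ones (Theorem \ref{th:sparse}).

Several ingredients have a long history. Our filter is a form of exponential weighting with switching \cite{HW}. That filtering error is governed by an information rate, even with feedback, is classical for Gaussian channels \cite{KZZ}. Passing from a divergence to an estimation error through an auxiliary Gaussian observation follows \cite{GSV}; see also \cite{NWZ}. To obtain exact constants, we combine these with a hashing argument, which replaces $K$ labels by a few colors, and with two explicit least favorable dynamics.

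Section \ref{sec:not} sets out the model. Section \ref{sec:proc} describes the online procedure and bounds its error, and Section \ref{sec:minimax} shows that the bound is exact. Section \ref{sec:sparse} treats large $a/b$. Section \ref{sec:disc} discusses what remains open. All proofs are in Section \ref{sec:app}.

\section{Notations and assumptions}\label{sec:not}

Write $[K]=\{1,\ldots,K\}$. Logarithms are natural. Fix a tolerance $0<\eps\le1$ and put $\nu=n/K$ and $\bnu=(1+\eps)\nu$. Let $\calZ$ be the set of labelings $z\in[K]^n$ in which no community has more than $\bnu$ nodes. Let $\Pi(z)$ be the set of unordered pairs of distinct nodes that have the same label in $z$. The clustering error is the pseudometric
\[
R(z',z)=n^{-1}\min_{\pi}\,\big|\{i:\ \pi(z'(i))\ne z(i)\}\big|,
\]
where $\pi$ runs over the permutations of $[K]$.

A {\it strategy} is a process $(z_t,\bP_t,\bA_t)_{t\le T}$ with a filtration $(\calF_t)$, which may contain additional randomness, such that $z_t$ and $\bP_t$ are $\calF_{t-1}$-measurable and $\bA_t$ is $\calF_t$-measurable. Given $\calF_{t-1}$, the entries $\bA_t(e)$, indexed by pairs $e$ of distinct nodes, are independent Bernoulli variables with means $\bP_t(e)$. The strategy is {\it oblivious} if all $z_t$ and $\bP_t$ are deterministic. Given $0\le b<a\le1/2$, an integer $1\le s\le n$ and a constant $C_0$, we require the following almost surely.

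\medskip
{\bf (A1).} $z_t\in\calZ$ for every $t$.

\smallskip
{\bf (A2).} $z_t$ and $z_{t+1}$ differ at no more than $s$ nodes.

\smallskip
{\bf (A3).} $0\le\bP_t(e)-a\le C_0(a-b)$ if $e\in\Pi(z_t)$, and $0\le b-\bP_t(e)\le C_0(a-b)$ otherwise.
\medskip

Assumption {\bf A3} covers time-varying connectivity matrices with entries in the stated ranges. They need not be smooth in time, and they too may react to the data. The minimax risk is
\[
\Rre=\inf_{\hz}\ \sup\ \frac1T\sum_{t=1}^T\EE\,R(\hz_t,z_t).
\]
Here the infimum is over all, possibly randomized, estimators based on $\bA_1,\ldots,\bA_T$, and the supremum is over all strategies satisfying {\bf A1--A3}. Restricting the supremum to oblivious strategies defines $\Rob\le\Rre$.

For $b>0$, denote
\[
D=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad \beta=\log\frac{a(1-b)}{b(1-a)},\qquad \psi=\log\frac{1-b}{1-a}.
\]
Thus $\beta A-\psi$ is the log-likelihood ratio of $\mathrm{Ber}(a)$ to $\mathrm{Ber}(b)$ at $A$, and $D=\beta a-\psi$. Put
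\begin{equation}\label{eq:r}
I=\frac{n\nu D}{2},\qquad \tau=\frac{n\log K}{I},\qquad r=\frac{s\log K}{I}=\frac{s\tau}{n}.
\end{equation}
One may think of $\tau$ as the number of snapshots needed to learn a labeling from scratch, and of $r$ as the proportion of nodes that can move in that time.

In asymptotic statements all parameters except $C_0$ may depend on $n$, and
\begin{equation}\label{eq:regime}
K\to\infty,\qquad \frac sn\to0,\qquad \frac{sT}{n}\to\infty,\qquad \eps\to0,\qquad \frac{\eps^2\nu}{\log(nT)}\to\infty .
\end{equation}
The third condition says that the horizon is long enough for the memberships to turn over many times. The last one allows $K$ to be almost linear in $n$, and implies $K\log K=o(n)$. No lower bound on the degrees is imposed. The letter $C$ denotes constants that depend only on $C_0$ and, where it appears, on a fixed number $\eta$.

\section{The clustering procedure and its error}\label{sec:proc}

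Choose $0<\delta\le1$ and cut time into consecutive blocks of $\ell=\lceil\delta\tau\rceil$ snapshots. For a set $S$ of pairs, let
\[
X_j(S)=\sum_{t\in\text{block }j}\ \sum_{e\in S}\big(\beta\bA_t(e)-\psi\big).
\]
Algorithm 1 maintains a probability distribution on $\calZ$. It alternates a likelihood update with a mixing step that charges $\log K$ for every moved node. It does not use $s$.

\begin{algorithm}[h]
\caption{Online clustering in the DSBM}
{\bf Input:} the matrices $\bA_t$; the parameters $K,\eps,a,b,\delta$.\\
{\bf Output:} labelings $\hz_t$ and $\widetilde z_t$, which depend only on snapshots before time $t$.\\
{\bf 1:} Let $w_1$ be uniform on $\calZ$. Let $\Gamma(z',\cdot)$ be the distribution on $\calZ$ proportional to $K^{-nR(z',\cdot)}$.\\
{\bf 2:} After block $j$, let $w_j^+$ be the distribution proportional to $w_j(z)\exp\{X_j(\Pi(z))\}$.\\
{\bf 3:} Set $w_{j+1}(z)=\sum_{z'}w_j^+(z')\Gamma(z',z)$.\\
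{\bf 4:} For $t$ in block $j+1$, draw $\hz_t$ from $w_j^+$, and draw $\widetilde z_t$ from the average of $w^+_{j-J+1},\ldots,w_j^+$, where $J=\lceil\sqrt2\,\tau/\ell\rceil$. If these distributions are not yet defined, output any labeling.
\end{algorithm}

The likelihood sees pairs of nodes, so we first relate pairs to the clustering error.

\begin{lemma}\label{lem:pairs}
If a nonnegative $K\times K$ matrix $(n_{kl})$ has all row and column sums at most $\bnu$, then
\begin{equation}\label{eq:birk}
\sum_{k,l}n_{kl}^2\le\bnu\,\max_\pi\sum_kn_{k\pi(k)}.
\end{equation}
Consequently, $|\Pi(z)\setminus\Pi(z')|\ge\frac12n\nu\,\big(R(z',z)-\eps\big)$ for all $z,z'\in\calZ$.
\end{lemma}

Let $z^{(j)}$ be the true labeling at the first time of block $j$. Let $x_j=\EE\sum_{z'}w_j^+(z')R(z',z^{(j)})$ be the expected error of a draw from $w_j^+$. The next statement is the key step. It shows that the logarithm of the weight of the truth grows in proportion to the error, with the exact coefficient $I$.

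\begin{lemma}\label{lem:gain}
Let {\bf A1--A3} hold, $b>0$ and $2+\beta\le\delta^4\log K$. Then, for every complete block $j$,
\[
\EE\log\frac{w_j^+(z^{(j)})}{w_j(z^{(j)})}\ \ge\ I\ell\,\Big[x_j-C\Big(\eps+\delta+\frac{\ell s}{n}\Big)\Big].
\]
\end{lemma}

Since the switches can lower this logarithm only at a rate of about $s\log K$ per step, the error cannot stay above $r$.

\begin{theorem}\label{th:upper}
Let $b>0$, $K\log K\le n$ and $2+\beta\le\delta^4\log K$. For every strategy satisfying {\bf A1--A3},
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\EE R(\hz_t,z_t)\le r+C\Big(\eps+\delta+\frac sn+\frac{n}{sT}\Big).
\end{equation}
Moreover, at every time $t\ge5\tau/\delta+2$,
\begin{equation}\label{eq:point}
\EE R(\widetilde z_t,z_t)\le(1+\sqrt2)\,r+C\Big(\eps+\delta+\frac sn\Big).
\end{equation}
\end{theorem}

\section{The minimax clustering error}\label{sec:minimax}

The leading term of \eqref{eq:avg} cannot be improved for any value of $r\le 1$.

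\begin{theorem}\label{th:minimax}
Let \eqref{eq:regime} hold, $b>0$ and $\log(a/b)=o(\log K)$. Then
\[
\Rre=\min(1,r)+o(1),\qquad \Rob=\min(1,r)+o(1).
\]
Both values are attained by the online estimator $\hz_t$ of Algorithm 1, for any $\delta\to0$ such that $2+\beta\le\delta^4\log K$.
\end{theorem}

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{th:minimax}, for reactive and for oblivious memberships, the minimax risk stays bounded away from one if and only if $\limsup r<1$. It tends to zero if and only if $r\to0$.
\end{corollary}

\begin{remark}{\bf The least favorable dynamics. }{\rm
In the lower bound, the switches are not spread over the network. They are spent on a fraction of the communities slightly smaller than $\min(1,r)$, whose members are reshuffled in a fixed cyclic order. Those communities become invisible, and the others do not move. The connection probabilities equal $a$ and $b$ at all times, so no smoothness assumption on them can reduce the risk.}
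\end{remark}

\begin{remark}{\bf Comparison with spectral clustering. }{\rm
Let $a$, $b$ and $a-b$ all be of order $\alpha$. By Corollary \ref{cor}, consistent clustering is possible exactly when $s=o\big(n^2\alpha/(K\log K)\big)$. The term due to switching is of order $K^{5/2}(s/(n^2\alpha))^{1/2}$ in Corollary 1 of \cite{PZ}, and of order $K^{2}(s/(n^2\alpha))^{1/2}$ in \cite{KV}. These terms vanish only when $s$ is of smaller order than $n^2\alpha/K^5$ and $n^2\alpha/K^4$, respectively. On the other hand, those procedures run in polynomial time.}
\end{remark}

\section{Networks with few edges between communities}\label{sec:sparse}

Now suppose that $b\le C_0a/K$, with $b=0$ allowed. A fixed proportion of all edges then lies inside communities, as in the usual bounded-degree block model with many communities \cite{BMNN,CMSW}. Denote
\[
N=\frac{n\nu a}{2},
\]
which is asymptotically the expected number of within-community edges in a snapshot when their probability is $a$. Each such edge carries about $\log K$ units of information, as much as one switch creates. A reactive network can answer every edge by one switch. An oblivious network cannot, and wastes some switches on nodes that have received no edge.

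We use the following estimator. Cut time into $J=\lceil T/\ell\rceil$ blocks, now of length $\ell=\lceil\delta n/s\rceil$. A {\it candidate} is a sequence $u=(u_1,\ldots,u_J)$ with $u_j\in\{0,1,\ldots,K\}^n$, in which every nonzero label is used at most $\bnu$ times in each block. The label $0$ marks an inactive node. A {\it run} is a maximal interval of blocks during which a given node keeps one nonzero label. Let $v(u)$ be the number of runs. Let $e(u)$ be the number of observed edges whose endpoints have the same nonzero label in the corresponding block. Choose a candidate
\[
\widehat u\in\arg\max_u\ \{e(u)-v(u)\},
\]
and output $\widehat u_j$ throughout block $j$, with $0$ replaced by $1$.

Let $Tn\nu\,\Omega(u)$ be the number of pairs $(t,e)$ such that $e\in\Pi(z_t)$ and the endpoints of $e$ have the same nonzero label in $u$ at time $t$. A candidate with small overlap $\Omega(u)$ cannot collect many more edges than it has runs.

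\begin{lemma}\label{lem:excess}
Let {\bf A1} and {\bf A3} hold, let $b\le C_0a/K$, and let $2\le q\le K$ be an integer. With probability at least $1-\exp(-n)$, every candidate with $\Omega(u)\le1/q$ satisfies
\[
e(u)-v(u)\le\frac{CNT+3nJ}{\log q}.
\]
\end{lemma}

\begin{theorem}\label{th:sparse}
Let \eqref{eq:regime} hold, let $b\le C_0a/K$, and fix $0<\eta<1$.
\begin{enumerate}
\item[(i)] If $N\ge(1+\eta)s$, then $\limsup\Rre<1$.
\item[(ii)] If $N\le(1-\eta)s$, $s/\log T\to\infty$ and $\eps\ge1/\log K$, then $\Rre\to1$.
\item[(iii)] If $N\ge0.8\,s$, then $\limsup\Rob<1$.
\end{enumerate}
\end{theorem}

If $a/b$ is of order $K$, then $I=(1+o(1))N\log K$, so the reactive threshold $N=s$ is again $r=1$. In the range $0.8\,s\le N\le(1-\eta)s$, every membership sequence fixed in advance can be partly recovered. Yet a network that watches its own edges can, with the same number of switches, defeat every estimator, including those that see the whole future.

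\section{Discussion}\label{sec:disc}

With many communities, the clustering error in the DSBM is set by a comparison of two rates: the switches create entropy at rate $s\log K$, and the snapshots remove it at rate $I$. When single edges carry little information, the minimax error is the ratio of these rates. When one edge can identify a community, the comparison still gives the threshold, but only for reactive memberships.

Several questions remain open. We have not treated $a/b=K^\gamma$ with $0<\gamma<1$, and our results say nothing exact about bounded $K$. The remainder in Theorem \ref{th:minimax} is additive, so the theorem does not give the rate of convergence when $r$ tends to zero quickly. We do not know the best constant in \eqref{eq:point}.

Finally, our procedures take exponential time. When $a/b$ is bounded, the Kesten--Stigum ratio of $n/s$ pooled snapshots is of order $\log K/(rK)$. The low-degree bounds for static models \cite{CMSW,SW} therefore suggest that, for $K$ well below $\sqrt n$, the minimax risk cannot be attained efficiently. We have not proved this.

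\section{Appendix}\label{sec:app}

\subsection{Proofs of the main statements}

For $0<b<a\le1/2$ we shall use the inequalities
\begin{equation}\label{eq:elem}
\beta\le2\log(a/b),\qquad \beta(a-b)\le2D,\qquad \beta^2a\le2(2+\beta)D.
\end{equation}
To verify them, put $g(x)=1/(x(1-x))$, so that $\beta=\int_b^ag$ and $D=\int_b^a(a-x)g(x)\,dx$. The first inequality follows from $g(x)\le2/x$. The second holds because both $a-x$ and $g$ are decreasing on $[b,a]$. By the first, $1-b/a\ge1-e^{-\beta/2}\ge\beta/(2+\beta)$. Hence $\beta a\le(2+\beta)(a-b)$, which with the second gives the third.

\pf{Lemma \ref{lem:pairs}}
The matrix $(n_{kl}/\bnu)$ is doubly substochastic. By Birkhoff's theorem it is dominated entrywise by a convex combination of permutation matrices. Taking the inner product with $(n_{kl})$ gives \eqref{eq:birk}.

Now let $n_{kl}=|\{i:z(i)=k,\ z'(i)=l\}|$ and $n_k=\sum_ln_{kl}$. Since $\sum_kn_k^2\ge n\nu$,
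\[
2|\Pi(z)\setminus\Pi(z')|=\sum_kn_k^2-\sum_{k,l}n_{kl}^2\ge n\nu-n\bnu\,(1-R(z',z))\ge n\nu\,(R(z',z)-\eps).
\]
This proves the lemma. \qed

\pf{Lemma \ref{lem:gain}}
Drop the index $j$, and write $z=z^{(j)}$, $\Pi=\Pi(z)$ and $\Pi'=\Pi(z')$. Both $z$ and $w$ are determined before the block starts.

{\it Step 1: removing the switches inside the block.} After enlarging the probability space, we may assume that $\bA_t(e)=1\{U_t(e)\le\bP_t(e)\}$, where the $U_t(e)$ are independent and uniform on $[0,1]$ given the past. Define $\widetilde\bA_t(e)$ in the same way, with $\bP_t(e)$ replaced by $\max(\bP_t(e),a)$ for $e\in\Pi$ and by $\min(\bP_t(e),b)$ for $e\notin\Pi$. Let $\widetilde X$ be computed from $\widetilde\bA$, and let $\Delta$ be the number of entries in the block at which $\bA$ and $\widetilde\bA$ differ.

At time $t$, a probability is modified only on the symmetric difference of $\Pi$ and $\Pi(z_t)$. This set has at most $2\bnu\ell s$ elements, and each modification is at most $(1+C_0)(a-b)$. Therefore, by \eqref{eq:elem},
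\begin{equation}\label{eq:Delta}
\beta\,\EE\Delta\le CD\nu\ell^2s\le CI\ell\cdot\ell s/n .
\end{equation}

{\it Step 2: hashing.} Let $q=\lceil1/\delta\rceil$. For a coloring $c\in[q]^n$, let $S_c$ be the set of pairs in $\Pi$ whose endpoints have different colors. Given $z'\in\calZ$, compose it with a uniformly random map $[K]\to[q]$. The resulting coloring has $S_c\subset\Pi\setminus\Pi'$, and each pair of $\Pi\setminus\Pi'$ belongs to $S_c$ with probability $1-1/q$. By Lemma \ref{lem:pairs}, we can therefore choose a coloring $c=c(z,z')$ such that
\begin{equation}\label{eq:hash}
S_c\subset\Pi\setminus\Pi',\qquad D\ell\,|S_c|\ge I\ell\,\big(R(z',z)-\eps-\delta\big).
\end{equation}

There are only $q^n$ colorings, so we can control all of them at once. If $A$ is Bernoulli with mean at least $a$ and $y\ge0$, then $\EE e^{-y(A-a)}\le e^{ay^2/2}$. Applying this successively in time gives, for every $c$ and $y\ge0$,
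\[
\EE\exp\big\{y\,(D\ell|S_c|-\widetilde X(S_c))\big\}\le\exp\big\{y^2\beta^2a\ell n\nu/2\big\},
\]
because $|\Pi|\le n\nu$. Let $\Xi=\max_c\{D\ell|S_c|-\widetilde X(S_c)\}$. The usual maximal inequality and \eqref{eq:elem} yield
\begin{equation}\label{eq:Xi}
\EE\,\Xi\le\sqrt{2\beta^2a\ell n\nu\cdot n\log q}\le\sqrt{8(2+\beta)I\ell\,n\log q}\le\sqrt8\,\delta I\ell .
\end{equation}
The last step uses $2+\beta\le\delta^4\log K$, $n\log K\le I\ell/\delta$ and $\log q\le1/\delta$.

{\it Step 3: the remaining pairs.} With $c=c(z,z')$, put
\[
Y(z')=\widetilde X(\Pi'\setminus\Pi)-\widetilde X\big(\Pi\setminus(\Pi'\cup S_c)\big).
\]
A Bernoulli variable $A$ satisfies $\EE e^{\beta A-\psi}\le1$ if its mean is at most $b$, and $\EE e^{-(\beta A-\psi)}\le1$ if its mean is at least $a$. Hence, given the past before the block, $e^{Y(z')}$ has mean at most one. By Jensen's inequality,
\begin{equation}\label{eq:Y}
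\EE\log\sum_{z'}w(z')e^{Y(z')}\le0 .
\end{equation}

{\it Step 4: conclusion.} By \eqref{eq:hash}, for every $z'\in\calZ$,
\[
X(\Pi')-X(\Pi)\le Y(z')-\widetilde X(S_c)+\beta\Delta\le Y(z')-I\ell\,\big(R(z',z)-\eps-\delta\big)+\Xi+\beta\Delta .
\]
By the definition of $w^+$, this gives
\[
w^+(z')\,e^{I\ell R(z',z)}\le\frac{w^+(z)}{w(z)}\ w(z')e^{Y(z')}\ \exp\{I\ell(\eps+\delta)+\Xi+\beta\Delta\}.
\]
Sum over $z'$ and take logarithms. By Jensen's inequality the left-hand side is at least $I\ell\sum_{z'}w^+(z')R(z',z)$. Taking expectations and using \eqref{eq:Delta}, \eqref{eq:Xi} and \eqref{eq:Y} completes the proof. \qed

\pf{Theorem \ref{th:upper}}
We may assume $r\le1$. Then $\tau\le n/s$ and $\ell s/n\le\delta+s/n$. Put $z_{T+1}=z_T$ and
\[
h_j=-\frac{\EE\log w_j(z^{(j)})}{n\log K},\qquad\text{so that}\qquad h_1\le1,\quad h_j\ge0.
\]
The normalizing constant of $\Gamma(z',\cdot)$ is at most $K!\,(1+(K-1)/K)^n\le e^{2n}$. Thus
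\begin{equation}\label{eq:mix}
w_{j+1}(z^{(j+1)})\ge e^{-2n}\sum_{z'}w_j^+(z')K^{-nR(z',z^{(j+1)})}.
\end{equation}
Note that $R(z^{(j)},z^{(j+1)})\le\ell s/n=r\ell/\tau$ and that $2/\log K\le\delta^4\le\delta\min(1,\ell/\tau)$. We use \eqref{eq:mix} in two ways. First, keep only the term $z'=z^{(j)}$ and apply Lemma \ref{lem:gain}. Second, apply Jensen's inequality to the whole sum. With $\zeta=C(\eps+\delta+s/n)\ge\delta$, we obtain
\begin{equation}\label{eq:rec}
h_{j+1}\le h_j+\frac\ell\tau\,(r+\zeta-x_j),\qquad\qquad h_{j+1}\le x_j+\zeta .
\end{equation}

Summing the first inequality over the complete blocks gives $\ell\sum_jx_j\le\tau+T(r+\zeta)$. For $t$ in block $j+1$ we have $\EE R(\hz_t,z_t)\le x_j+2\ell s/n$. The first block contributes at most $\ell\le2n/s$ to the total error. This proves \eqref{eq:avg}.

To prove \eqref{eq:point}, use the second inequality in \eqref{eq:rec} when $x_j\le r+2\zeta$, and the first one otherwise. This gives $h_{j+1}\le\max(r+3\zeta,\ h_j-\ell\zeta/\tau)$. Hence $h_{i+1}\le r+3\zeta$ whenever $i\ell\ge\tau/\delta$. If $t\ge5\tau/\delta+2$ lies in block $j+1$, then $(j-J)\ell\ge t-\sqrt2\,\tau-2\ell\ge\tau/\delta$. Summing the first inequality in \eqref{eq:rec} over the last $J$ blocks, we find
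\[
\frac1J\sum_{i=j-J+1}^{j}x_i\le r+\zeta+\frac{\tau(r+3\zeta)}{J\ell}\le r+\frac r{\sqrt2}+4\zeta .
\]
Finally, $R(z^{(i)},z_t)\le(j-i+2)\ell s/n$, and the average of this bound over the same $i$ is at most $r/\sqrt2+2\ell s/n$. The triangle inequality gives \eqref{eq:point}. \qed

\pf{Theorem \ref{th:minimax}}
By \eqref{eq:elem}, $\beta=o(\log K)$, so Theorem \ref{th:upper} applies with some $\delta\to0$ and gives $\Rob\le\Rre\le\min(1,r)+o(1)$. It remains to bound $\Rob$ from below. Passing to a subsequence, assume that $\min(1,r)$ has a positive limit, and fix a positive number $x$ below this limit. Fix $\eta>0$ such that $x(1/r+\eta)\le1-\eta$ for large $n$.

{\it Step 1: the prior.} Let $\bP_t(e)=a$ on $\Pi(z_t)$ and $\bP_t(e)=b$ elsewhere. Let $K'=\lfloor xK\rfloor$ and $n'=\lfloor K'\nu\rfloor$, and call the first $n'$ nodes {\it hidden}. The other nodes are divided evenly among the last $K-K'$ communities and never move.

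Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[K']$. We call the index $j$ a {\it life}. It is carried by the hidden node congruent to $j$ modulo $n'$, and it is alive at time $t$ if $(t-1)s<j\le(t-1)s+n'$. While $j$ is alive, its node has label $\xi_j$. Assumption {\bf A2} holds. By the Chernoff bound, {\bf A1} fails with probability at most $KTe^{-\eps^2\nu/3}=o(1)$. Hence $\Rob$ is at least the Bayes risk for this prior, less $o(1)$. Only the entries between two hidden nodes depend on $\xi$, and we denote their collection by $A$.

{\it Step 2: the data are close to noise.} For every time $t$ and every pair $e$ of hidden nodes, introduce the auxiliary observation
\[
A'_t(e)=\mu\,1\{e\in\Pi(z_t)\}+g_t(e),\qquad \mu^2=\frac{4\eta s\log K}{n\nu},
\]
where the $g_t(e)$ are independent standard normal variables. Let $W=(A,A')$. Let $Q$ be the product law under which all entries of $A$ are $\mathrm{Ber}(b)$ and all entries of $A'$ are standard normal. We use the same letter for its marginals.

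Let $W_j$ consist of the entries of $W$ that join life $j$ to a life $i<j$. The following supplementary statement is proved in Section \ref{sec:suppl}.

\begin{lemma}\label{lem:life}
Uniformly in $j$, one has $\EE\,\KL(P_{W_j\mid\xi_1,\ldots,\xi_{j-1}}\,\|\,Q)=o(\log K)$.
\end{lemma}

Given $\xi_1,\ldots,\xi_{j-1}$, the vector $W_j$ is independent of $W_1,\ldots,W_{j-1}$. There are at most $sT+n$ lives. The chain rule, convexity of the divergence and Lemma \ref{lem:life} therefore give
\[
\KL(P_W\|Q)\le\sum_j\EE\,\KL(P_{W_j\mid\xi_1,\ldots,\xi_{j-1}}\|Q)=o(sT\log K).
\]
On the other hand, let $p_t(e)=\Pr(e\in\Pi(z_t)\mid A)$. The divergence of any law from a standard normal vector is at least half the squared norm of its mean. Hence
\[
\KL(P_W\|Q)\ge\EE\,\KL(P_{A'\mid A}\|Q)\ge\frac{\mu^2}2\sum_{t,e}\EE\,p_t(e)^2 ,
\]
where $e$ runs over the hidden pairs. It follows that
\begin{equation}\label{eq:post}
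\sum_{t,e}\EE\,p_t(e)^2=o(Tn\nu).
\end{equation}

{\it Step 3: almost all hidden nodes are misclustered.} Take any estimator $\hz$ and a constant $B>1$. At most $K/B$ classes of $\hz_t$ have more than $B\nu$ nodes. When {\bf A1} holds, they contain at most $2n/B$ correctly clustered nodes in total.

Let $S_t$ be the set of hidden pairs that lie inside one of the other classes, so that $|S_t|\le Bn\nu$. Let $m_t$ be the number of correctly clustered hidden nodes in those classes. Two such nodes in the same class form a pair of $S_t\cap\Pi(z_t)$. By the Cauchy--Schwarz inequality, $m_t^2/K\le2|S_t\cap\Pi(z_t)|+n$. Also, by \eqref{eq:post},
\[
\sum_t\EE|S_t\cap\Pi(z_t)|=\EE\sum_t\sum_{e\in S_t}p_t(e)\le\Big(TBn\nu\sum_{t,e}\EE\,p_t(e)^2\Big)^{1/2}=o(Tn\nu).
\]
Thus $\sum_t\EE m_t=o(nT)$, and the Bayes risk is at least $x-2/B-o(1)$. Let $B\to\infty$, and then let $x$ increase to the limit of $\min(1,r)$. \qed

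\pf{Lemma \ref{lem:excess}}
For a sequence of colorings $c\in\{0,1,\ldots,q\}^{n\times J}$, define $e(c)$ and $v(c)$ as for candidates. Let $m(c)$ be the sum of $\bP_t(e)$ over all times and all pairs whose endpoints have the same nonzero color. A Bernoulli variable $A$ with mean $p$ has $\EE q^A\le\exp(qp)$. Successive conditioning therefore gives $\EE\,q^{e(c)}\exp(-qm(c))\le1$.

In each block a node is inactive, or continues its run, or starts a run in one of at most $q$ colors. Hence $\sum_cq^{-v(c)}\le3^{nJ}$. By Markov's inequality, with probability at least $1-\exp(-nJ)$,
\begin{equation}\label{eq:allc}
(e(c)-v(c))\log q\le q\,m(c)+3nJ\qquad\text{for all }c.
\end{equation}

Given a candidate $u$, apply one uniformly random map $[K]\to[q]$ to all its nonzero labels. The resulting $c$ has $e(c)\ge e(u)$ and $v(c)\le v(u)$. By {\bf A3} and the bound on $b$, we have $\sum_e\bP_t(e)\le CN$ for each $t$. The pairs that share a nonzero label in $u$ have total probability at most $CaTn\nu\,\Omega(u)+bTn\nu$. Any other pair receives a common nonzero color with probability at most $1/q$. So some map gives
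\[
m(c)\le CNT\,\big(\Omega(u)+1/K+1/q\big)\le CNT/q .
\]
Substituting this into \eqref{eq:allc} proves the lemma. \qed

\pf{Theorem \ref{th:sparse}, parts (i) and (iii)}
In both cases $s\le2N$, so $nJ\le CNT/\delta$ for large $n$. It suffices to find constants $\delta,\kappa>0$ such that, with probability $1-o(1)$ uniformly over the strategies considered,
\begin{equation}\label{eq:signal}
\max_u\,\{e(u)-v(u)\}\ge\kappa NT .
\end{equation}
Indeed, Lemma \ref{lem:excess} with a large constant $q$ then gives $\Omega(\widehat u)>1/q$. Applying \eqref{eq:birk} to the confusion matrix of the active nodes, we conclude that the time average of $1-R$ is at least $2\nu\,\Omega(\widehat u)/\bnu\ge1/q$.

Let $u^*_j$ be the true labeling at the first time of block $j$. By {\bf A2}, $v(u^*)\le n+sT$. For $t$ in block $j$, call the entry $(t,e)$ {\it eligible} if $e\in\Pi(u_j^*)\cap\Pi(z_t)$. Eligibility is $\calF_{t-1}$-measurable, and an eligible entry has probability at least $a$. For large $n$, each snapshot has at least
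\[
(n\nu-n)/2-\ell s\bnu\ge(1-C\delta)\,n\nu/2
\]
eligible entries. Therefore $e(u^*)$ stochastically dominates a binomial variable with mean at least $(1-C\delta)NT$, which tends to infinity. If $N\ge(1+\eta)s$ and $\delta$ is small, \eqref{eq:signal} follows. This proves (i).

For (iii), the argument just given allows us to assume $0.8\,s\le N\le2s$. Choose $\delta$ so that $(1-C\delta)N\ge0.799\,s$. Since the strategy is oblivious, the runs of $u^*$ and the eligible entries are deterministic. By independent thinning, mark some of the eligible edges, so that all eligible entries are marked independently with the same probability $p$ and the expected number of marks is $0.799\,sT$. Then $p\le Cs/(n\nu)\to0$.

Obtain $u$ from $u^*$ by making inactive every run that meets no marked edge. A run that meets $k$ eligible entries stays active with probability $1-(1-p)^k$, which is concave in $k$ and vanishes at zero. Every entry meets two runs, and there are at most $n+sT=(1+o(1))sT$ runs. By Jensen's inequality,
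\[
\EE\,v(u)\le\big(1-\exp(-1.598)+o(1)\big)\,sT\le0.7978\,sT
\]
for large $n$. Let $F$ be the number of marks minus $v(u)$. Then $e(u)-v(u)\ge F$ and $\EE F\ge0.0012\,sT$. Changing one mark changes $F$ by at most one, so $\Var F\le sT$ by the Efron--Stein inequality. Thus $F\ge0.001\,sT$ with probability $1-o(1)$, which gives \eqref{eq:signal}. \qed

\pf{Theorem \ref{th:sparse}, part (ii)}
{\it Step 1: the strategy.} Let $\bP_t(e)=a$ on $\Pi(z_t)$ and $\bP_t(e)=b$ elsewhere. Represent $\bA_t$ as the union of two graphs. The graph $G_t$ contains each pair of $\Pi(z_t)$ independently with probability $a'=(a-b)/(1-b)\le a$. The second graph contains every pair with probability $b$, independently of everything else. The strategy will use $G_t$, which it can simulate from $\bA_t$, $z_t$ and its own randomness.

Divide the nodes into $M=\lceil n/\lfloor\eta s/2\rfloor\rceil$ groups of size at most $\eta s/2$. Note that $n/s\le M\le Cn/s$. The nodes of group $g$ are {\it due} at the times $t\equiv g\pmod M$. After each snapshot $t<T$, do the following.
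\begin{itemize}
\item In each connected component of $G_t$, single out a node whose first due time in $[t,\infty)$ is earliest, breaking ties by index. {\it Renew} all other nodes of the component.
\item Renew also every node that is due at time $t$.
\item Remove the renewed nodes and reinsert them one by one. Each receives a uniformly random label among the communities that currently have fewer than $\lfloor\bnu\rfloor$ nodes.
\end{itemize}
The labeling $z_1$ is built by inserting all nodes in the same way.

Assumption {\bf A1} holds by construction. Since $\lfloor\bnu\rfloor\ge(1+\eps/2)\nu$, each insertion has at least $\eps K/3$ choices. The number of renewals at step $t$ is at most $|G_t|+\eta s/2$, where the number of edges $|G_t|$ is dominated by a binomial variable with mean $(1+\eps)N$. Hence the number of renewals ever exceeds $s$ with probability at most $T\exp(-s/C)=o(1)$. If the labels are frozen just before this first happens, {\bf A2} holds, and the risk changes by $o(1)$. We may therefore analyze the process without freezing.

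Give the statistician $G=(G_1,\ldots,G_T)$. After conditioning on the second graphs and on the randomness of the estimator, we may regard the estimator as a function of $G$.

Each insertion begins a {\it life}, which lasts until the node is next renewed. An edge of $G_t$ joins two lives that are alive at time $t$. Call the connected components of the resulting graph on lives {\it clusters}. The lives and the clusters are functions of $G$, and all lives in a cluster have the same label. Let $L$ be the number of lives, $V$ the number of clusters, and $|G|=\sum_t|G_t|$. Let $S_t$ be the sum, over all clusters, of the squared number of their lives that are alive at time $t$. The next statement is proved in Section \ref{sec:suppl}.

\begin{lemma}\label{lem:clusters}
No cluster has lives alive at two times that differ by $M$ or more. Moreover, $\EE V\le\EE L-\EE|G|+o(sT)$, and $\EE S_t\le Cn$ for every $t$.
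\end{lemma}

{\it Step 2: the cluster labels have almost full entropy.} Let $U$ be the vector of labels of all lives, and let $H$ denote entropy. The chain rule, applied in the order in which the process is generated, gives
\[
H(U,G)\ge\EE L\cdot\log(\eps K/3)+\sum_tH(G_t\mid z_t).
\]
The mutual information $H(G_t)-H(G_t\mid z_t)$ is at most the expected divergence of the conditional law of $G_t$ from any fixed law. For the Erd\H{o}s--R\'enyi law with edge probability $a'/K$, a pair in $\Pi(z_t)$ contributes at most $a'\log K$, and any other pair at most $2a'/K$. Hence
\[
H(G)\le\sum_tH(G_t)\le\sum_tH(G_t\mid z_t)+\EE|G|\log K+2NT .
\]
We have $\EE L=O(sT)$ and $\log(3/\eps)=o(\log K)$. Subtracting the two bounds and using Lemma \ref{lem:clusters}, we obtain
\begin{equation}\label{eq:entlow}
H(U\mid G)\ge\EE V\cdot\log K-o(sT\log K).
\end{equation}

{\it Step 3: a good estimator would compress the labels.} Let $m_t$ be the number of correctly clustered nodes at time $t$, and let $k_t$ be the number of clusters to which their current lives belong. Let $\mathcal T$ be a residue class of times modulo $M$.

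Given $G$, the vector $U$ can be described as follows. For each $t\in\mathcal T$, specify the optimal permutation and the set of correctly clustered nodes, at a cost of at most $\log K!+n\log2\le2n$. This determines the labels of $\sum_{t\in\mathcal T}k_t$ clusters, which are distinct by Lemma \ref{lem:clusters}. Then list the labels of the remaining clusters. Therefore
\[
H(U\mid G)\le2n\,(T/M+1)+\EE\Big(V-\sum_{t\in\mathcal T}k_t\Big)\log K .
\]
The first term is $O(sT)$. Comparison with \eqref{eq:entlow} gives $\sum_{t\in\mathcal T}\EE k_t=o(sT)$, uniformly in $\mathcal T$ and in the estimator. Summing over the $M$ residue classes yields $\sum_t\EE k_t=o(nT)$.

Finally, $m_t\le\sqrt{k_tS_t}$ by the Cauchy--Schwarz inequality. Hence
\[
\sum_t\EE m_t\le\Big(\sum_t\EE k_t\Big)^{1/2}\Big(\sum_t\EE S_t\Big)^{1/2}=o(nT),
\]
so the risk of every estimator is $1-o(1)$. \qed

\subsection{Proofs of the supplementary lemmas}\label{sec:suppl}

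\pf{Lemma \ref{lem:life}}
When life $j$ begins, fewer than $n'$ older lives are alive, and this number drops by $s$ at every step. So $W_j$ involves at most $n'+n'^2/(2s)$ pairs $(t,e)$. Let $M_k$ be the number of those in which the older life has label $k$. Each older life accounts for at most $n'/s+1$ of the pairs, and the labels are independent. Hence
\[
\EE M_k\le\nu\Big(1+\frac{xn}{2s}\Big),\qquad \Var M_k\le\Big(\frac{n'}s+1\Big)\EE M_k .
\]

Let $\Lambda_k$ be the likelihood ratio, with respect to $Q$, of these $M_k$ observations when $\xi_j=k$. Given $\xi_1,\ldots,\xi_{j-1}$, the density of $W_j$ is $K'^{-1}\sum_k\Lambda_k$. If in addition $\xi_j=k$, then each $\Lambda_l$ with $l\ne k$ has mean one and is independent of $\Lambda_k$. By symmetry and Jensen's inequality, the divergence in the lemma is at most
\begin{equation}\label{eq:one}
\EE\log(1+\Lambda_1/K')\le\log2+\EE(\log\Lambda_1-\log K')_+ ,
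\end{equation}
where from now on we condition on $\xi_j=1$.

Given $M_1$, the variable $\log\Lambda_1$ is a sum of $M_1$ independent terms. Each has mean
\[
D'=D+\frac{\mu^2}2=\frac{2s\log K}{n\nu}\Big(\frac1r+\eta\Big)
\]
and, by \eqref{eq:elem}, variance at most $\beta^2a+\mu^2\le2(2+\beta)D'$. By the choice of $\eta$, for large $n$,
\[
\EE\log\Lambda_1=D'\,\EE M_1\le(1-\eta+o(1))\log K\le\log K' .
\]
Also $D'(n'/s+1)=O(\nu^{-1}\log K)$, so that
\[
\Var(\log\Lambda_1)\le2(2+\beta)D'\,\EE M_1+D'^2\,\Var M_1\le2(2+\beta)\log K+O(\nu^{-1}\log^2K)=o(\log^2K).
\]
The last term in \eqref{eq:one} is at most the standard deviation of $\log\Lambda_1$, which is $o(\log K)$. \qed

\pf{Lemma \ref{lem:clusters}}
The {\it deadline} of a life is the first due time of its node at or after its first snapshot. No life continues past its deadline. Consider the components formed by the edges of $G_1,\ldots,G_{t-1}$. We claim that each contains at most one life alive at time $t$, and that this life has the earliest deadline in the component. This follows by induction on $t$. Indeed, $G_t$ merges components through their living members, at most one member with the earliest deadline survives, and new lives start as singletons.

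A life alive at time $t$ has deadline at most $t+M-1$. By the claim, its component has no living member at time $t+M$, and so receives no further edges. This proves the first assertion.

By the claim again, $G_t$ lowers the number of components by the size of a spanning forest of $G_t$. This is at least the number of edges of $G_t$ that touch no other edge. Given the past, an edge touches another one with probability at most $2a\bnu$, and $a\bnu\le4N/n\to0$. Hence $\EE V\le\EE L-(1-o(1))\EE|G|$, which gives the second assertion.

For the third, give weight one to each life alive at time $t$ and weight zero to all other lives. Just before snapshot $t$, the sum of the squared weights of the components is $n$. At a step $t'\ge t$, let $y_i$ be the weight of the component whose living member is carried by node $i$. The contribution $\sum_iy_i^2$ of these components is replaced by
\[
\sum_{i,i'}y_iy_{i'}\,1\{i\text{ and }i'\text{ are connected in }G_{t'}\},
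\]
and the other components do not change. Given the past, the matrix of connection probabilities is symmetric. Counting paths shows that its row sums are at most $\sum_{k\ge0}(a\bnu)^k=(1-a\bnu)^{-1}$. So the expected sum of squares grows by at most this factor in one step. After $M$ steps, all components of positive weight are final. Therefore $\EE S_t\le n(1-a\bnu)^{-M}\le Cn$, because $a\bnu M\le C$. \qed

\end{document}
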